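# Optimal Comparison-Based Computation of Order Statistics under Arbitrary Memory Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Manku, Rajagopalan and Lindsay [MRL99] showed how to compute approximate quantiles of a sequence of unknown length. They also asked how slowly such an algorithm can acquire its memory, and left the choice of an allocation schedule to trial and error. We settle this question for comparison-based algorithms, up to constant factors in memory and in error.

First, we give a formula for the smallest rank error attainable under any fixed memory schedule, which may grow and shrink arbitrarily. It covers every per-query failure probability $0\le\delta\le 1/3$. The Greenwald–Khanna, Cormode–Veselý and Karnin–Lang–Liberty bounds correspond to constant schedules.

Second, we give one algorithm that attains this error, within the same constant factors, for every schedule and every length $N$. It learns each memory limit only when that limit takes effect.

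Acquiring memory late can be costly. With room for $t/\rho$ elements at time $t$, where $\rho$ is a large constant, the optimal error is $\Theta(\rho\sqrt{\log N})$ for $\delta=1/3$ and $\Theta(\rho\log\rho\,\log N)$ for $\delta=0$. With room for $N/\rho$ elements from the start, it is $\Theta(\rho)$ and $\Theta(\rho\log\rho)$.

## 1 Introduction

This article studies how accurately quantiles can be computed in one pass when the amount of main memory changes during the pass. The input is a sequence $x_1,\dots,x_N$ of distinct elements of an ordered set. The *rank* of $y$ is the number of input elements that are at most $y$. A *rank query* asks for the rank of a given $y$. A *quantile query* asks for an input element of a given rank $r=\lceil\phi N\rceil$. In both cases, the *error* is the absolute difference in rank.

A *memory schedule* is a sequence of positive integers $m(1),m(2),\dots$. An algorithm *obeys* $m$ if it retains at most $m(t)$ elements after processing $x_t$. We write $\log$ for $\log_2$.

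### 1.1 Database Applications

Quantile summaries supply equi-depth histograms to query optimizers and splitters to parallel sorts. They often share memory with other work. An aggregation operator may have to give up pages when another query starts, and may regain them later. A histogram on a growing table may be allowed a fixed fraction of the table's current size. In such cases the system dictates the memory, and the summary has to make the best use of it.

### 1.2 Motivation for Memory Schedules

Section 5 of [MRL99] observes that an algorithm which does not know $N$ wastes space on short inputs if it allocates its buffers at the outset. The authors let the user impose a memory limit for each input length, and search for parameters of their algorithm that respect these limits. The search can fail, and a failure says nothing about other algorithms. We would like to know what the limits themselves permit.

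### 1.3 Challenges to Meet

We consider *comparison-based* algorithms, which can only retain, discard, compare and output elements. Our lower bounds allow unlimited storage for other information. The input and the schedule are fixed independently of the algorithm's coins.

Let $\mathrm{OPT}_\delta(m)$ be the infimum of the numbers $e$ with the following property: some algorithm obeys $m$ and, for each input of length $N$ and each query, has error greater than $e$ with probability at most $\delta$. This algorithm may be designed for the particular $m$ and $N$. All our results hold for either type of query.

We want an *online* algorithm that competes with this benchmark. It receives $m(t)$ together with $x_t$, and it is never told $N$.

### 1.4 Our Contributions

Let $0\le\delta\le1/3$ and $L=\lceil\log\delta^{-1}\rceil$, with $L=\infty$ when $\delta=0$. Section 3 defines an explicit quantity $F_L(m)$. We prove that, for an absolute constant $C$,

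$$\mathrm{OPT}_\delta(10m)\le 40\,F_L(m)\qquad\text{and}\qquad \mathrm{OPT}_\delta(m)\ge F_L(Cm)/C .$$

The upper bound is attained online (Theorem 1), while the lower bound allows advance knowledge of $m$ and $N$ (Theorem 2). Such knowledge is therefore worth only a constant factor in memory and in error (Theorem 3). No monotonicity or regularity of $m$ is assumed.

The formula is simplest at its two extremes.

- For constant $\delta$, cut time into intervals and divide the length of each by the memory at its right end, rounding down. The error is the largest Euclidean norm of a vector obtained in this way.
- For $\delta=0$ and at least logarithmic memory, the error is $E(N)$, where $E$ is the least nondecreasing integer sequence with $E(0)=0$ and
$$\sum_{s\le t}\frac1{1+E(t)-E(s-1)}\le m(t)\quad\text{for all } t.$$

Both descriptions hold up to constant factors in memory and error. Section 7 derives closed forms, and a test of a proposed schedule that takes one scan.

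### 1.5 Related Work and Connections

The closest resizable structures are the elastic compactors of Gribelyuk, Sawettamalya, Wu and Yu [GSWY25] and the adaptive compactors of Domes and Veselý [DV26]. Both are components of relative-error sketches, and the enclosing sketch chooses their sizes. Frequency sketches that change size appear in [EBPD26, ReS26]. Pagh, Segev and Wieder [PSW13] proved that approximate membership needs asymptotically more space when the size of the set is unknown. We know of no earlier result that determines the optimal rank error schedule by schedule.

Over a bounded integer universe, one can beat the comparison model [GSW24]. Our lower bounds do not cover such algorithms.

## 2 Antecedents

### 2.1 Fixed Memory Algorithms

For error $\epsilon N$, the buffer-collapsing algorithms of [MP80, MRL98] store $O(\epsilon^{-1}\log^2\epsilon N)$ elements. Placing a sampler in front removes the dependence on $N$, even when $N$ is unknown [MRL99]. Greenwald and Khanna [GK01] reduced the deterministic bound to $O(\epsilon^{-1}\log\epsilon N)$. Their summary was extended to weighted inputs in [AJPS23] and simplified in [GSWY24]. After progress in [ACH+13, FO15], Karnin, Lang and Liberty [KLL16] obtained the randomized bound $O(\epsilon^{-1}\log\log\delta^{-1})$.

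Our operations are adapted from this literature. COLLAPSE comes from [MRL98], with a random offset as in [ACH+13]. Geometrically shrinking buffers that feed a deterministic summary come from [KLL16]. Merging into an older neighbor on either side, and charging space to elements according to their age, follow [GSWY24]. The formula, the resizing policy and the matching lower bound are new.

### 2.2 Lower Bounds

Improving on Hung and Ting [HT10], Cormode and Veselý [CV20] showed that the Greenwald–Khanna bound is optimal for deterministic comparison-based algorithms. Their adversary inspects the memory and inserts new elements into a large gap. Their theorem bounds peak memory, and extends to randomized algorithms with $\delta<1/N!$.

We also nest new elements inside gaps. Our adversary, however, has to follow an arbitrary schedule and has to work without seeing the memory.

**Problem 1** *Given $m$, $N$ and $\delta$, determine $\mathrm{OPT}_\delta(m)$.*

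**Problem 2** *Attain this error without advance knowledge of $m$ or $N$.*

## 3 The Difficulty of a Schedule

### 3.1 The Deterministic Term

A *height function* is an integer sequence $0=E(0)\le E(1)\le\dots\le E(N)$. Think of $E(t)$ as the error tolerated by time $t$. The *slack* of $x_s$ at time $t$ is $E(t)-E(s-1)$. Roughly $c$ elements of slack $c$ can share a memory cell, so we define the *load*

$$\Phi_E(t)=\sum_{\alpha\ge0}\Big\lfloor 2^{-\alpha}\,\#\{s\le t: E(t)-E(s-1)<2^\alpha\}\Big\rfloor .$$

Without the floors, an element of slack $c$ would contribute between $1/(1+c)$ and $2/(1+c)$. The floors remove at most $\log t+3$ in total. Hence

$$\Psi_E(t)-\log t-3\le\Phi_E(t)\le2\Psi_E(t),\quad\text{where}\quad\Psi_E(t)=\sum_{s\le t}\frac1{1+E(t)-E(s-1)}.\tag{1}$$

For a set $T\subseteq\{1,\dots,N\}$ of *checkpoints*, let $D(m,T)$ be the least $E(N)$ subject to $\Phi_E(t)\le m(t)$ for all $t\in T$. Define

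$$D_L(m)=\max_{|T|\le L}D(m,T).$$

The *greedy* height function rises only at checkpoints, and there by the least amount that satisfies the constraint. Raising $E(t)$ or lowering earlier values cannot increase $\Phi_E(t)$. By induction, the greedy function is pointwise minimal and attains $D(m,T)$.

### 3.2 The Sampling Term

For an interval of time $(a,b]$, define

$$V(a,b]=\max_{a=t_0<t_1<\dots<t_r\le b}\ \Bigg(\sum_{i=1}^r\Big\lfloor\frac{t_i-t_{i-1}}{m(t_i)}\Big\rfloor^2\Bigg)^{1/2}.$$

Let $G_L(m)$ be the maximum of $\sum_{l=1}^qV(a_{l-1},a_l]$ over $q\le L$ and $0\le a_0<\dots<a_q\le N$. This is an analogue of the partition norm used by Montgomery-Smith [MS90] for tails of Rademacher sums. Finally,

$$\boxed{F_L(m)=D_L(m)+G_L(m).}$$

This quantity is nonincreasing in $m$ and nondecreasing in $N$ and $L$. Also, $F_\infty=F_N$.

**Lemma 1** *For every positive integer $K$, $F_{KL}(m)\le KF_L(m)$. Moreover, $F_2(2m)\le4V(0,N]$ and $F_\infty(2m)\le3D_\infty(m)$, where $V$ refers to $m$.*

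**Proof:** Split $KL$ checkpoints into $K$ sets of at most $L$, and add the corresponding height functions. Adding only increases slacks, so $D_{KL}\le KD_L$. Splitting the intervals into $K$ consecutive groups gives $G_{KL}\le KG_L$.

For a single checkpoint $t$, a jump of $\lfloor t/m(t)\rfloor$ makes $\Psi_E(t)<m(t)$. Thus $D_1(2m)\le V(0,N]$. Also $G_1(2m)\le V(0,N]$, and the second claim follows from the first.

Let $E$ attain $D_\infty(m)$, and suppose it rises by $c$ over $(t-n,t]$. Take the least $\alpha\ge0$ with $2^\alpha>c$. Then $\lfloor n/2^\alpha\rfloor\le m(t)$, so $\lfloor n/(2m(t))\rfloor\le2^\alpha-1\le2c$. Summing over disjoint intervals gives $G_\infty(2m)\le2D_\infty(m)$. □

## 4 The Resizable Algorithm

The algorithm has two stages. A randomized *sampler* summarizes the current batch of input, and a deterministic *store* summarizes all earlier batches. Both hold *points*, which are elements with real weights of at least 1. The *weighted rank* of $y$ in a multiset of points is the total weight of the points that are at most $y$. We write $w(\cdot)$ for weight.

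### 4.1 COLLAPSE Operation

$\mathrm{COLLAPSE}_k$ leaves a multiset of at most $k$ points unchanged. Given more than $k$ points, of total weight $W$, it lays them out in sorted order along $[0,W)$, each on an interval as long as its weight. It draws $U$ uniformly from $[0,W/k)$. It then returns the points at positions $U+iW/k$, for $0\le i<k$, each with weight $W/k>1$.

The change in the weighted rank of a fixed $y$ has mean zero and lies in an interval of length $W/k$. We call $(W/k)^2$ the *cost* of the operation. An operation on at most $k$ points costs nothing.

### 4.2 The Sampler

A *ladder* of size 1 keeps one of the points it has received, chosen by reservoir sampling in proportion to weight. That point carries the total weight. The choice is not used until the ladder is emptied or queried, so we analyze it as a single $\mathrm{COLLAPSE}_1$ performed at that moment.

A ladder of size $k=2,4,8,\dots$ consists of a buffer $A$ of at most $k$ points and a ladder $B$ of size $k/2$. A new point $p$ is inserted into $B$ if $w(B)+w(p)<w(A)/4$. Otherwise $A$ becomes $\mathrm{COLLAPSE}_k(A\cup B\cup\{p\})$, and $B$ is replaced by an empty ladder.

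The sampler has ladders $\Lambda_0,\Lambda_1,\dots$, where $\Lambda_j$ has size $2^j$. Let $\ell(t)=\lceil\log m(t)\rceil$. At step $t$, it takes the ladders $\Lambda_j$ with $j>\ell(t)$ from largest to smallest. It inserts the points of each into $\Lambda_{j-1}$, and replaces $\Lambda_j$ by an empty ladder. It then inserts $x_t$, with weight 1, into $\Lambda_{\ell(t)}$.

With $n_j=w(\Lambda_j)$, the *noise* of the sampler is

$$v=\Big(\sum_j\lfloor n_j/2^j\rfloor^2\Big)^{1/2}.$$

### 4.3 ABSORB Operation

The store is a sorted list of points, with ties broken by order of insertion. It has an integer *height* $h$, which starts at 0 and never decreases. A point $p$ is stamped with the height $\sigma(p)$ at which it was inserted. Its *slack* is $h-\sigma(p)$.

ABSORB applies to two neighbors $p$ and $q$, in either order, such that

$$\sigma(p)\le\sigma(q)\quad\text{and}\quad w(p)+w(q)\le2\,(h-\sigma(p)).$$

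It deletes $q$ and adds its weight to $p$.

### 4.4 Resizing Policy

On receiving $x_t$ and $m(t)$, the algorithm does the following.

1. It computes, from the weights alone, the noise $v$ that the sampler would have after step $t$.
2. If $v\le h/L$, the sampler performs step $t$. Otherwise the batch *closes*. In that case $x_t$ and all points of the sampler are inserted into the store, the sampler is emptied, and then $h$ is increased by $\lceil v\rceil$.
3. It applies ABSORB until this is no longer possible. If the store still has more than $2m(t)+1$ points, it increases $h$ by 1 and repeats this step.

For $L=\infty$ we read $h/L$ as 0. A batch closes *before* the sampler performs a step that would be too noisy. A sudden loss of memory is therefore handled deterministically, by the store.

### 4.5 OUTPUT Operation

OUTPUT pools the points of the sampler and the store, whose total weight is the number of elements seen. It answers a rank query with the weighted rank. It answers a quantile query with the smallest retained element of weighted rank at least $r$.

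## 5 Analysis of the Algorithm

We bound the errors of both stages in terms of the final height, and then show that this height is at most $4F_L(m)$.

### 5.1 The Sampling Constraint

**Lemma 2** *A ladder of size $k$ that has received weight $W$ has incurred total cost at most $10(W/k)^2$. If $W\le k$, it has incurred no cost.*

**Proof:** Both claims are clear for $k=1$. For $k>1$, let $W_1<W_2<\dots\le W$ be the successive nonzero weights of $A$. Then $W_{i+1}\ge\frac54W_i$, so $\sum_iW_i^2\le\frac{25}9W^2$. The inner ladder in use while $w(A)=W_i$ receives weight less than $W_i/4$. By induction, the total cost is at most

$$\sum_i\Big(\frac{W_i^2}{k^2}+10\,\frac{(W_i/4)^2}{(k/2)^2}\Big)\le\frac72\cdot\frac{25}9\cdot\frac{W^2}{k^2}\le10\,\frac{W^2}{k^2}.$$

If $W\le k$, there are never more than $k$ points, and every inner ladder receives weight at most $k/2$. □

**Lemma 3** *Suppose an empty sampler performs steps $a+1,\dots,t$. Then it holds at most $8m(t)-3$ points, its total cost is at most $54v^2$, and $v\le V(a,t]$.*

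**Proof:** A ladder of size $k$ holds at most $2k-1$ points, and $2^{\ell(t)}\le2m(t)$. This gives the first claim.

Charge each discarded ladder $\Lambda_{j+d}$ to the current ladder $\Lambda_j$ that holds its weight. For each $d$, the ladders so charged have total weight at most $n_j$. By Lemma 2, the cost charged to $\Lambda_j$, including its own, is at most

$$\sum_{d\ge0}10\,(n_j/2^{j+d})^2=\tfrac{40}3\,(n_j/2^j)^2,$$

and it is zero if $n_j\le2^j$. Since $z\le2\lfloor z\rfloor$ for $z\ge1$, the second claim follows.

The weight $n_j$ counts the times $s\in(a,t]$ with $\min_{s\le s'\le t}\ell(s')=j$. These sets partition $(a,t]$ into intervals. The last time $t'$ in a nonempty one has $\ell(t')=j$, so $m(t')\le2^j$. Hence $v\le V(a,t]$. □

### 5.2 The Store Constraints

Every point ever inserted into the store has an *owner* in the current list. Initially a point owns itself. When $p$ absorbs $q$, it takes over everything that $q$ owned. The stamp of an owner is never larger than that of a point it owns.

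**Lemma 4** *The weighted rank of any $y$ in the store differs by at most $2h$ from its weighted rank among all inserted points, taken with their weights at insertion.*

**Proof:** Consider any cut in the sorted order of all points inserted during the run. We show by induction on time that the points left of the cut whose owners are right of it weigh at most $2h$. The mirror statement has the same proof, and together they imply the lemma.

Let $p$ be the first point of the current list that is right of the cut. If there is none, the claim is trivial. The points left of the cut that $p$ owns weigh at most $2(h-\sigma(p))$, by the rule for ABSORB.

The remaining points in question lie left of $p$ and have owners right of $p$. Ownership moves only between neighbors, so it has not passed over $p$ since $p$ was inserted. These points therefore had owners right of $p$ just before that insertion. By induction they weigh at most $2\sigma(p)$. □

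**Lemma 5** *Let $W_\alpha$ be the total weight inserted with a stamp $\sigma$ such that $h-\sigma<2^\alpha$. If ABSORB is not possible, the store has at most $1+2\sum_{\alpha\ge0}\lfloor W_\alpha/2^\alpha\rfloor$ points.*

**Proof:** Group the list into disjoint pairs of neighbors, leaving out at most one point. For a pair, let $c$ be the larger slack, and take the least $\alpha\ge0$ with $2^\alpha>c$. The pair weighs at least $\max(2,2c)\ge2^\alpha$. Everything it owns has slack at most $c$ and is counted in $W_\alpha$. So at most $\lfloor W_\alpha/2^\alpha\rfloor$ pairs have this value of $\alpha$. □

### 5.3 The Height Constraint

Let batches close at times $a_1<\dots<a_q$, and put $a_0=0$ and $a_{q+1}=N+1$. Let $h_i$ be the height after step $a_{i+1}-1$. Then $h_0=0$, and the final height is $h_q$.

Batch $i\le q$ covers $(a_{i-1},a_i]$. Its points have total weight $a_i-a_{i-1}$ and stamp $h_{i-1}$. The noise $v_i$ that closes it exceeds $h_{i-1}/L$, so

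$$h_i\ge(1+1/L)\,h_{i-1}.\tag{2}$$

Positive noise is at least 1. Hence $\lceil v_i\rceil\le2V(a_{i-1},a_i]$, by Lemma 3.

**Lemma 6** *For every input and every outcome of the coins, $h_q\le4F_L(m)$.*

**Proof:** Let $p=\max(0,q-L)$. For $p<i\le q$, let $\tau_i$ minimize $m$ on $[a_i,a_{i+1})$. Let $E$ be an optimal height function for these at most $L$ checkpoints. Put $e_i=E(\tau_i)$ for $i>p$, and $e_i=0$ for $i\le p$. We claim that for $p\le i\le q$,

$$h_i\le H_i:=h_p+\sum_{p<j\le i}\lceil v_j\rceil+e_i+e_{i-1}.$$

This is clear for $i=p$. Let $i>p$. Just after batch $i$ closes, the height is at most $H_{i-1}+\lceil v_i\rceil\le H_i$. Until the next closing it rises in unit steps. Suppose that it reaches $H_i$.

At that moment, every batch $j\le i$ has slack at least $e_i-e_{j-2}$. For $j\le p$, this is because its stamp is at most $h_p$. For $j>p$, it is because

$$H_i-h_{j-1}\ge H_i-H_{j-1}\ge(e_i-e_{j-2})+(e_{i-1}-e_{j-1}).$$

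On the other hand, a time $s$ in batch $j$ has $s\le\tau_i$ and $s-1\ge a_{j-1}$, so $E(s-1)\ge e_{j-2}$. Thus the slack of $x_s$ under $E$ at time $\tau_i$ is at most the slack of its batch in the store. Consequently

$$\sum_\alpha\lfloor W_\alpha/2^\alpha\rfloor\le\Phi_E(\tau_i)\le m(\tau_i)\le m(t)\qquad\text{for all }t\in[a_i,a_{i+1}).$$

By Lemma 5, the height does not rise again in this period. This proves the claim.

It follows that $h_q\le h_p+2G_L(m)+2D_L(m)$. Either $p=0$ and $h_p=0$, or $q-p=L$ and (2) gives $h_p\le h_q/2$. □

### 5.4 Putting It All Together

We use the martingale form of Hoeffding's inequality [Hoe63]. Suppose that, given the past, each $X_i$ has mean zero and lies in an interval of known length $c_i$. If $\sum c_i^2\le K$ always, then $\Pr[\sum X_i\ge x]\le\exp(-2x^2/K)$.

**Theorem 1** *Let $0\le\delta\le1/3$. For every schedule $m$, the algorithm obeys $10m$. For each $N$, each input and each query, its error is at most $40F_L(m)$ with probability at least $1-\delta$.*

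**Proof:** The memory bound follows from Lemma 3 and step 3 of the policy. Let $H=\lfloor4F_L(m)\rfloor$, so that $h_q\le H$.

The last sampler step performed in batch $i$ has noise at most $h_{i-1}/L$. This includes the open batch $q+1$. If $L=\infty$ or $H=0$, the samplers therefore incur no cost and make no error. Otherwise, by Lemma 3 and (2), the total cost is at most

$$54\sum_{i=0}^q\frac{h_i^2}{L^2}\le\frac{54H^2}{L^2}\cdot\frac{(L+1)^2}{2L+1}\le\frac{72H^2}L .$$

For a fixed $y$, the COLLAPSE operations thus raise its weighted rank by more than $8H$ with probability at most $e^{-16L/9}\le\delta/2$. The same holds for lowering it. The store adds an error of at most $2H$, by Lemma 4. So a rank query has error at most $10H$ with probability at least $1-\delta$.

For a quantile query $r$, bound the overestimate at the input element of rank $r-10H-1$, and the underestimate at the input element of rank $r+10H$, whenever these exist. With probability at least $1-\delta$, the first has weighted rank below $r$ and the second has weighted rank at least $r$. The output is then larger than the first and at most the second. □

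Besides the elements, the algorithm keeps $O(m(t))$ numbers.

## 6 The Lower Bound

Fix an algorithm that obeys $m$, and fix its coins. We construct a random input and query whose distribution does not depend on those coins. By averaging, a lower bound on the failure probability then applies to some fixed input and query for the randomized algorithm. In Sections 6.2 and 6.3, $L$ is any positive integer.

### 6.1 Nested Inputs

We build the sorted order of the input using a *cursor*, which occupies a slot between consecutive elements or at an end. Each new element is inserted immediately left of the cursor.

We also maintain a *chain* of times $0=s_0<s_1<\dots<s_k$, which initially contains only 0. For each chain time $s$, the elements that arrived after time $s$ will be contiguous in sorted order, with the cursor inside this range or at one of its ends.

After $x_t$ has been processed, we may make one *move* on an interval $(s,s']$ whose endpoints are chain times or $t$. The elements that arrived in $(s,s']$ form two contiguous runs, possibly empty, one on each side of the cursor. The move does the following.

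1. It takes the longer run, or the left one in case of a tie. Say that this run has $n$ elements.
2. It puts the cursor in one of the $n+1$ slots of the run, uniformly at random.
3. It deletes all chain times larger than $s$, and appends $t$.

This preserves the contiguity property. The elements of the run that the algorithm retains at time $t$ divide its slots into *classes* of consecutive slots. If the chosen class has $\gamma+1$ slots, we call $\gamma$ the *width* of the move.

A *script* specifies the times and intervals of all moves. A move *survives* if its time is in the final chain $s_0,\dots,s_k$. Let $J_i$ be the index of the slot chosen at time $s_i$. The *view* consists of the slots chosen by the moves that do not survive, and the classes chosen by those that do. Let $R$ be the final number of elements left of the cursor, and let

$$\xi=\sum_{i=1}^k\,(J_i-\text{midpoint of the class of }J_i).$$

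**Lemma 7** *Fix a script and condition on the view. Then the $J_i$ are independent and uniform on their classes, and $R-\xi$ is constant. The execution of the algorithm is determined, and so is the side of the cursor on which each finally retained element lies.*

**Proof:** Call the elements that arrive in $(s_{i-1},s_i]$ block $i$. Since $s_{i-1}$ is never deleted, every move during this period acts within block $i$. Fix the outcomes of the moves that do not survive. They determine the internal order of each block and the run used by its last move. So the $J_i$ are still independent and uniform.

All elements after block $i$ are placed in slot $J_i$ of that run. Hence $R$ is a constant plus $\sum_iJ_i$.

An element of block $i$ can be compared with a later element only if it was retained at time $s_i$. The outcome then depends only on the class of $J_i$. The same holds for its position relative to the final cursor. By induction, the classes of $J_1,\dots,J_{i-1}$ determine the execution through time $s_i$, and hence the partition into classes for $J_i$. Fixing all the classes therefore restricts each $J_i$ to an interval and imposes no other condition. □

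**Lemma 8** *For every script, every $x>0$ and either type of query, there is a random query, chosen without reference to the algorithm, whose error is at least $x$ with probability at least $\frac12\Pr[\xi\ge x]$.*

**Proof:** Condition on the view. Let $f$ be the distribution of $R$, let $\pi=\Pr[\xi\ge x]=\Pr[\xi\le-x]$, and let $d=\lceil2x\rceil$. Any $d$ consecutive integers miss one of these two tails, and so have mass at most $1-\pi$ under $f$.

As a convolution of uniform distributions on intervals, $f$ is log-concave and hence unimodal. So there is an $a_0$ with $f(a)\le f(a+d)$ for $a<a_0$, and $f(a)\ge f(a+d)$ for $a\ge a_0$. Therefore

$$\sum_a\min\{f(a),f(a+d)\}=1-\Pr[a_0\le R<a_0+d]\ge\pi.\tag{3}$$

For a rank query, ask about a value at the cursor. The answer is the same for $R=a$ and $R=a+d$, so it has error at least $d/2$ in one of these cases. Summing over $a$ counts each value of $R$ at most twice. By (3), the failure probability is at least $\pi/2$.

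For a quantile query, ask for rank $R+\lceil d/2\rceil$ or $R-\lfloor d/2\rfloor$ with equal probability, truncated to $[1,N]$. Suppose $a$ and $a+d$ are both possible values of $R$. Each produces the query $a+\lceil d/2\rceil\in[1,N]$ with probability at least $1/2$, and the algorithm returns the same $x_t$ in both cases.

If $x_t$ is left of the cursor, its rank is at most $a$ when $R=a$. Otherwise its rank exceeds $a+d$ when $R=a+d$. One of the two errors is at least $d/2$. Different values of $a$ give different queries, so (3) again gives probability at least $\pi/2$. □

### 6.2 The Sampling Term

**Lemma 9** *Some script has $\Pr[\xi\ge G_L(32m)/10]\ge32^{-L}$.*

**Proof:** Take intervals $(a_{l-1},a_l]$ and cut points $t_i$ that attain $G_L(32m)$, and ignore intervals of value zero. At each cut point $t_i$ with $i\ge1$, move on all elements that arrived since the previous move. They form one run of $n_i\ge t_i-t_{i-1}$ elements, and all moves survive.

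Let $\gamma_i$ be the width of this move, and let $b_i=\lfloor(t_i-t_{i-1})/(32m(t_i))\rfloor$. There are at most $m(t_i)+1$ classes. Given the past,

$$\Pr[\gamma_i<b_i]\le\frac{(m(t_i)+1)\,b_i}{n_i+1}\le\frac1{16}.$$

Consider one interval, with value $V=(\sum b_i^2)^{1/2}$. Apply Markov's inequality to the sum of $b_i^2$ over the moves with $\gamma_i<b_i$. Given the earlier intervals, we get $\sum\gamma_i^2\ge V^2/2$ with probability at least $1/2$. So this holds for all intervals with probability at least $2^{-L}$.

Condition on such a view. The intervals make independent symmetric contributions to $\xi$. A contribution $Z$ has variance $\sum\gamma_i(\gamma_i+2)/12\ge V^2/24$. As a sum of independent centered uniform variables, it satisfies $\mathbf EZ^4\le3(\mathbf EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z^2\ge\mathbf EZ^2/4]\ge3/16$, so $\Pr[Z\ge V/10]\ge3/32$. The overall probability is at least $(3/64)^L$. □

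### 6.3 The Deterministic Term

Whenever the greedy height function has to rise, the algorithm must be retaining too few elements from some age group. The adversary guesses that group and moves into it. It then waits for the height to rise by a comparable amount before moving again. The waiting ensures that deleting chain times distorts slacks by a factor of at most 2.

**Lemma 10** *Some random script, chosen independently of the algorithm and of the slots, has $\Pr[\xi\ge D_L(32m)/128]\ge32^{-L}$.*

**Proof:** Let $T$ attain $D_L(32m)$, and let $E$ be the greedy height function for $32m$ and $T$.

*The script.* We attach an integer *level* $u_i$ to each chain time $s_i$, starting with $u_0=0$. Levels will increase along the chain. After each step $t$, the last level $u_k$ will be at least $E(t)$.

We move at time $t$ exactly when $E(t)>u_k$. In that case $E(t)>E(t-1)$, so $t\in T$. If $s_i$ is the last chain time smaller than $s$, define the *depth* of $x_s$ to be $E(t)-u_i$. Define its *band* to be the least $\beta\ge0$ such that its depth is at most $2^{\beta+1}$.

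Each nonempty band is an interval of time whose endpoints are chain times or $t$. A move on it would delete some number $j\ge0$ of chain times, and different bands have different $j$. We choose a band with probability proportional to $2^{-j-1}$, and hence at least $2^{-j-1}$, and move on it. If the band starts at $s_i$, the new chain time $t$ gets level

$$u_{i+1}=2E(t)-u_i>E(t).\tag{4}$$

Call the move *good* if its width is at least $(u_{i+1}-u_i)/32$. For band $\beta$, we have $u_{i+1}-u_i=2(E(t)-u_i)\le2^{\beta+2}$. So a width of $2^\beta/8$ is enough.

*Depth is at most twice the slack.* Consider the moment just before a move at time $t$. If $s>s_k$, then $E(s-1)\le u_k$, so the depth of $x_s$ is at most its slack. If $s_i<s\le s_{i+1}$, then (4) gives

$$E(s-1)\le E(s_{i+1})=\frac{u_i+u_{i+1}}2\le\frac{u_i+E(t)}2 .$$

This rearranges to $E(t)-u_i\le2(E(t)-E(s-1))$.

*Some band is poorly represented.* Let $M_\alpha$ be the number of elements whose slack at time $t$ is at most $2^\alpha$. The greedy rule rejected the value $E(t)-1$, so

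$$\sum_\alpha\lfloor M_\alpha/2^\alpha\rfloor>32m(t).$$

Every element counted by $M_\alpha$ has depth at most $2^{\alpha+1}$, and so lies in a band $\beta\le\alpha$. Let band $\beta$ have $n_\beta$ elements, of which the algorithm retains $r_\beta$. Call the band *large* if $n_\beta\ge2^\beta/4$.

The bands $\beta\le\alpha$ that are not large hold fewer than $2^\alpha/2$ elements in all. So whenever $M_\alpha\ge2^\alpha$, the large bands $\beta\le\alpha$ hold at least $M_\alpha/2$ elements. Hence

$$32m(t)<\sum_\alpha2^{1-\alpha}\sum_{\text{large }\beta\le\alpha}n_\beta=4\sum_{\text{large }\beta}\frac{n_\beta}{2^\beta}.$$

Since $\sum_\beta r_\beta\le m(t)$, some large band has $n_\beta>8\cdot2^\beta r_\beta$.

*A move on this band is good with probability at least $1/2$.* Its run has at least $n_\beta/2\ge2^\beta/8$ elements. If $r_\beta=0$, there is only one class, and the move is good. Otherwise there are at most $2r_\beta$ classes, and a class of width less than $2^\beta/8$ has at most $2^\beta$ slots. Such a class is chosen with probability at most $2r_\beta2^\beta/(n_\beta/2)<1/2$.

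*All moves are good with probability at least $8^{-L}$.* Suppose that $c$ checkpoints remain and that the chain has $k$ nonzero times. We show by induction on $c$ that, given any past, all remaining moves are good with probability at least $8^{-c}2^{-k}$. This is immediate if $c=0$ or if the next checkpoint has no move. Otherwise, suppose that a move on the band found above deletes $j$ chain times. The probability is then at least

$$2^{-j-1}\cdot\tfrac12\cdot8^{-(c-1)}\,2^{-(k-j+1)}=8^{-c}\,2^{-k}.$$

*Conclusion.* If all moves are good, the widths $\gamma_i$ of the surviving moves satisfy $\sum\gamma_i\ge u_k/32\ge E(N)/32$. Whether $\sum\gamma_i\ge E(N)/32$ holds is determined by the script and the view. Given these, each $J_i$ exceeds its midpoint by at least $\gamma_i/4$ with probability at least $1/4$, independently of the others. At most $L$ moves survive. So $\xi\ge E(N)/128$ with probability at least $8^{-L}4^{-L}$. □

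### 6.4 Putting It All Together

**Theorem 2** *There is an absolute integer constant $C$ such that, for every schedule $m$, every $N$ and every $0\le\delta\le1/3$, comparison-based algorithms satisfy $\mathrm{OPT}_\delta(m)\ge F_L(Cm)/C$, where $L=\lceil\log\delta^{-1}\rceil$.*

**Proof:** For any integer $L'\ge1$, Lemmas 8–10 give an input and a query on which the error is at least $F_{L'}(32m)/138$ with probability at least $2^{-5L'-1}$.

If $\delta=0$, take $L'=N$.

If $7\le L<\infty$, take $L'=\lfloor(L-2)/5\rfloor$. Then $2^{-5L'-1}\ge2^{1-L}>\delta$. Also $L\le11L'$, so $F_L\le11F_{L'}$ by Lemma 1.

If $L\le6$, run a constant number of independent copies of the algorithm and return the median answer. This brings the failure probability below $2^{-6}$ and multiplies the memory by a constant. Take $L'=1$ and use $F_L\le6F_1$. □

Running our algorithm on the schedule $Cm$ solves Problem 2.

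**Theorem 3** *For each $0\le\delta\le1/3$, one online comparison-based algorithm has the following guarantee for every fixed schedule $m$. It retains $O(m(t))$ elements at every time $t$. For each $N$, each input and each query, its error is $O(\mathrm{OPT}_\delta(m))$ with probability at least $1-\delta$. The implied constants are absolute.* □

## 7 Dynamic Buffer Allocation

### 7.1 Testing a Schedule

It is not necessary to search over checkpoint sets. Change step 3 of the policy so that $h$ rises while $\sum_\alpha\lfloor W_\alpha/2^\alpha\rfloor>m(t)$. Lemma 5 still bounds the memory, and the proof of Lemma 6 is unchanged. The height no longer depends on the data or the coins, so one scan of the schedule computes its value $h_m(N)$ for every $N$. The proof of Theorem 1 now works with $H=h_m(N)$. Together with Theorem 2, this gives

$$\mathrm{OPT}_\delta(10m)\le10\,h_m(N)\qquad\text{and}\qquad h_{Cm}(N)\le4C\cdot\mathrm{OPT}_\delta(m).$$

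Up to these constants, the scan decides whether any comparison-based algorithm can meet given memory limits and given accuracy targets for all lengths.

### 7.2 Closed Forms

**Lemma 11** *Let $\rho=n/k$.*

*(a) Let $\lambda$ be even, with $2\le\lambda<\rho/20$. Put $t_i=t_0+i\lfloor n/\lambda\rfloor$, and suppose that $k\ge\max(1,\log t_\lambda)$. If $\Phi_E(t_i)\le k$ for $1\le i\le\lambda$, then $E(t_\lambda)-E(t_0)\ge\frac\rho{40}\ln(1+\lambda/2)$.*

*(b) For each $c>0$ there is a $K$, depending only on $c$, such that for every $\lambda>0$ the slope $\eta=K\log(2+\lambda)/k$ satisfies $\sum_{a=1}^n1/\max(\eta a,\rho/\lambda)\le ck$.*

**Proof:** (a) Let $B=\lfloor n/\lambda\rfloor\ge n/(2\lambda)$ and $\Delta=E(t_\lambda)-E(t_0)$. By (1), $\Psi_E(t_i)\le5k$. For $w\le\lambda/2$, the average of $E(t_i)-E(t_{i-w})$ over $\lambda/2<i\le\lambda$ is at most $2w\Delta/\lambda$. Averaging $\Psi_E(t_i)$ and using convexity gives

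$$5k\ge\sum_{w=1}^{\lambda/2}\frac B{1+2w\Delta/\lambda}.$$

Since $B/2>5k$, the first term forces $\Delta\ge\lambda/2$. The sum is then at least $\frac n{8\Delta}\ln(1+\lambda/2)$.

(b) By comparison with an integral, the sum is at most $\eta^{-1}\big(1+\ln(1+K\lambda\log(2+\lambda))\big)$. Divided by $k$, this tends to zero as $K\to\infty$, uniformly in $\lambda$. □

Below, $C'$ is a sufficiently large absolute constant. For upper bounds we apply Theorem 1 to the schedule $2\lfloor m/20\rfloor$, so that the algorithm obeys $m$ itself. We first check the formula against the bounds of [GK01, CV20, KLL16].

**Corollary 1** *If $m(t)=k$ for all $t$ and $\log N\le k\le N/C'$, then*
$$\mathrm{OPT}_\delta(m)=\Theta\Big(\frac Nk\log\min\Big\{L,\frac Nk\Big\}\Big).$$

**Proof:** The lower bound follows from Theorem 2 and Lemma 11(a), with memory $Ck$ and the largest admissible $\lambda\le L$.

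For the upper bound, let $\rho=N/k$ and $\lambda=\min(L,\rho)$. The sampling term is $O(\rho)$. Given at most $L$ checkpoints, take $E(t)=\lfloor\eta t\rfloor$ plus a jump of $\lfloor\rho/L\rfloor$ at each checkpoint. At a checkpoint, one plus the slack of the $a$-th most recent element is at least $\max(\eta a,\rho/\lambda)$. By Lemma 11(b) with small $c$, and by (1), the load constraints hold. Finally, $E(N)=O(\rho\log\lambda)$. □

**Corollary 2** *Let $m\ge20$ be nondecreasing, with $m(2t)\le2m(t)$ for all $t$, and with $\log t\le m(t)\le t/C'$ for all large $t$. Put $\rho_j=2^j/m(2^j)$. For all sufficiently large $N$,*

$$\mathrm{OPT}_{1/3}(m)=\Theta\Bigg(\sqrt{\sum_{j\le\log N}\rho_j^2}\,\Bigg),\qquad\mathrm{OPT}_0(m)=\Theta\Bigg(\sum_{j\le\log N}\rho_j\log(2+\rho_j)\Bigg).$$

**Proof:** Call $(2^{j-1},2^j]$ epoch $j$. Within it, $m(2^j)/2\le m(t)\le m(2^j)$. Both sums diverge, so finitely many epochs are negligible. Since $F_L$ is monotone in $N$ and $\rho_{j+1}\le2\rho_j$, we may assume that $N$ is a power of two. By Lemma 1, it suffices to estimate $V(0,N]$ and $D_\infty$ for schedules within a fixed constant factor of $m$.

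Cutting at powers of two gives $V(0,N]^2=\Omega(\sum\rho_j^2)$. In any partition, the intervals that end in epoch $j$ have total length at most $2^j$, so they contribute $O(\rho_j^2)$.

By Lemma 11(a), a feasible height function rises by $\Omega(\rho_j\log\rho_j)$ in every late epoch. Conversely, let $E$ jump by $\lceil\rho_j/c\rceil$ at the first step of epoch $j$. Earlier elements then contribute at most $c\,m(2^j)$ to $\Psi_E$ during the epoch. In addition, let $E$ grow during the epoch with the slope from Lemma 11(b), rounded down, for $n=2^j$, $k=m(2^j)$ and $\lambda=\rho_j$. The elements of the epoch then contribute at most $c\,m(2^j)$. For small $c$ this function is feasible, and it rises by $O(1+\rho_j\log(2+\rho_j))$ in epoch $j$. □

### 7.3 Performance Comparison

Table 1 compares three growing schedules with the constant schedule $m(N)$. The latter is what an algorithm could allocate at the outset if it were told $N$.

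| $m(t)$ | Growing, $\delta=1/3$ | Up front, $\delta=1/3$ | Growing, $\delta=0$ | Up front, $\delta=0$ |
|---|---|---|---|---|
| $\sqrt t$ | $\sqrt N$ | $\sqrt N$ | $\sqrt N\log N$ | $\sqrt N\log N$ |
| $t/\log(2t)$ | $\log^{3/2}N$ | $\log N$ | $\log^2N\log\log N$ | $\log N\log\log N$ |
| $t/\rho$ | $\rho\sqrt{\log N}$ | $\rho$ | $\rho\log\rho\,\log N$ | $\rho\log\rho$ |

Table 1: **Order of the optimal rank error for large $N$. Schedules are rounded up and raised to at least 20, and $\rho$ is a sufficiently large constant.**

When the ratios $\rho_j$ grow geometrically, late allocation costs only a constant factor. When they stay constant, every doubling of the input adds error that cannot be removed later. In particular, a comparison-based summary that is limited to a sufficiently small fixed fraction of a growing table cannot keep its rank error bounded.

## 8 Conclusions

We determined the optimal rank error of comparison-based quantile summaries for every memory schedule and every failure probability $0\le\delta\le1/3$, up to constant factors in memory and error. One online algorithm attains it. Advance knowledge of the schedule and of $N$ is thus worth only constant factors, while having the memory early can be worth a factor of $\sqrt{\log N}$ or $\log N$.

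The randomized guarantee applies to each query separately, for an input and schedule fixed in advance. We did not optimize constants or running time. It remains open whether a similar formula describes parallel computations in which every node of a merge tree has its own memory limit.
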